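# Combining the Generalised Darwiche–Pearl Postulates in Dynamic Preference Logic: Elementary, Tower-Complete, Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Souza, Vieira and Moreira generalised the Darwiche–Pearl postulates DP1–DP4 to well-founded, not necessarily total, preference models. They characterised each generalised postulate by axioms of Dynamic Preference Logic and proved that these axioms can be soundly combined. We classify the resulting decision problems for every set of generalised postulates containing DP1, in a language with infinitely many atoms. For DP1 alone, their calculus is complete and decidable in elementary time. For exactly DP1 and DP2 it is still complete and decidable, but the problem is Tower-complete. Once DP1 is joined by DP3 or DP4, derivability and validity are undecidable, and validity on finite models has no recursive axiomatisation. The lower bounds use only two revision modalities, never nested.

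## 1. Introduction

The AGM theory [1] describes how a rational agent should revise her beliefs once. Iterated Belief Change asks how her plausibility ordering should change, so that she can revise again. Its standard constraints are the four postulates of Darwiche and Pearl [2].

Following Segerberg [3], such changes have been studied inside modal languages, among them Dynamic Preference Logic (DPL) [4, 5]. Most of this work fixes one revision policy and eliminates its modality by reduction axioms. Completeness and decidability are then inherited from the static logic.

Souza, Vieira and Moreira [6] use DPL to reason about all operators obeying given postulates. Since the language cannot separate modally equivalent worlds, they weaken each postulate to a condition called *compliance*, which an axiom schema characterises exactly. Their main theorem says that pooling the schemata gives a sound calculus. They leave open whether these calculi are complete, and whether completeness survives pooling.

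In this work we show that pooling has a steep computational price, and that over finite models it cannot in general give completeness. Our results are summarised below. They concern well-founded preorders that need not be total, and formulas with arbitrarily many atoms.

| Generalised postulates | Derivability and validity | Axiomatisation |
|---|---|---|
| DP1 alone, or DP2 alone | elementary | the calculus of [6] is complete |
| exactly DP1 and DP2 | Tower-complete | the calculus of [6] is complete |
| any set containing DP1 and one of DP3, DP4 | undecidable | no recursive calculus is sound and complete for finite models |

The main contributions are (i) the matching bounds for DP1 with DP2, in Theorems 5 and 7, and (ii) the undecidability result, Theorem 9. The Tower lower bound also holds for the original Darwiche–Pearl postulates. The undecidability proof is specific to the generalised ones: it stores a computation in the modally equivalent worlds that compliance was designed to tolerate.

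Section 2 recalls the postulates and Section 3 the logic. Section 4 presents our results, Section 5 discusses related work, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Fix a countably infinite set of atoms.

**Definition 1** [6]. A *preference model* is a triple $M=\langle W,\le,V\rangle$, where $V$ is a valuation and $\le$ is a preorder on $W$ whose strict part $<$ is well-founded. A *dynamic operator* $\star$ assigns to each preference model $M$ and propositional formula $\varphi$ a preference model $\star(M,\varphi)=\langle W,\le',V\rangle$.

We call the following conditions the *original* postulates.

- **(Faith)** If some world satisfies $\varphi$, the $\le'$-minimal worlds are the $\le$-minimal $\varphi$-worlds.
- **(DP1)** $\le$ and $\le'$ agree on the $\varphi$-worlds.
- **(DP2)** $\le$ and $\le'$ agree on the $\neg\varphi$-worlds.
- **(DP3)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w<w'$, then $w<'w'$.
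- **(DP4)** If $w\vDash\varphi$, $w'\nvDash\varphi$ and $w\le w'$, then $w\le'w'$.

*Lexicographic revision* [7] puts all $\varphi$-worlds strictly below all other worlds and keeps the order within the two parts. It satisfies all five postulates.

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. A problem is *elementary* if it is decidable in time bounded by a fixed number of iterated exponentials. The class Tower consists of the problems decidable in time $\mathrm{tower}(f(n))$ for some elementary function $f$. Hardness is understood under elementary many-one reductions, and no Tower-hard problem is elementary [8].

## 3. Dynamic Preference Logic

DPL extends propositional logic with the modalities $E$, $\langle\le\rangle$, $\langle<\rangle$ and $[\star\varphi]$, for propositional $\varphi$. The first three mean "in some world", "in some world weakly below" and "in some world strictly below". Their duals are $A$, $[\le]$ and $[<]$. A formula $[\star\varphi]\xi$ holds at $w$ in $\langle M,\star\rangle$ if $\xi$ holds at $w$ in $\langle\star(M,\varphi),\star\rangle$.

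### 3.1. An indexed notation

The basic reduction axioms of [6] say that $[\star\varphi]$ has no effect on atoms and commutes with the Boolean connectives and with $A$. Dynamic modalities can therefore be pushed inwards until they meet $\langle\le\rangle$ or $\langle<\rangle$, where we record them as an index.

**Definition 2.** A *history* is a finite sequence of propositional formulas, and $\varepsilon$ is the empty history. The languages $\mathcal L_\sigma$ are the least sets such that $\mathcal L_\sigma$ contains the atoms, is closed under Boolean connectives and $E$, and contains $\langle\le_\tau\rangle\alpha$ and $\langle<_\tau\rangle\alpha$ whenever $\sigma$ is a prefix of $\tau$ and $\alpha\in\mathcal L_\tau$.

Thus $\mathcal L_{\sigma\varphi}\subseteq\mathcal L_\sigma$. For $\sigma=\varphi_1\dots\varphi_k$, the members of $\mathcal L_\sigma$ are the normal forms of the formulas $[\star\varphi_1]\cdots[\star\varphi_k]\xi$. Translation is polynomial in both directions, so we identify DPL with $\mathcal L_\varepsilon$. We omit the index $\varepsilon$, and write $\mu_\sigma\alpha$ for $\alpha\wedge\neg\langle<_\sigma\rangle\alpha$.

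### 3.2. The generalised postulates and their calculi

The static axioms of [6], taken as schemata over the whole language, say that the modalities are normal, that $A$ is an S5 modality, and that $\langle\le\rangle\alpha\to E\alpha$. The remaining static axioms are the following. By necessitation they hold with any index $\sigma$, for $\alpha,\beta\in\mathcal L_\sigma$.

- **(P1)** $\alpha\vee\langle<\rangle\alpha\to\langle\le\rangle\alpha$
- **(P2)** $\langle\le\rangle\langle\le\rangle\alpha\to\langle\le\rangle\alpha$, and $\langle\le\rangle\langle<\rangle\alpha\vee\langle<\rangle\langle\le\rangle\alpha\to\langle<\rangle\alpha$
- **(P3)** $\langle<\rangle\alpha\to\langle<\rangle\mu\alpha$
- **(P4)** $\beta\wedge\langle\le\rangle\alpha\wedge\neg\langle<\rangle\alpha\to\langle\le\rangle(\alpha\wedge\langle\le\rangle\beta)$

The schemata for the postulates read as follows, where $\tau=\sigma\varphi$, $\alpha\in\mathcal L_\tau$, and $\Diamond$ is either $\langle\le\rangle$ or $\langle<\rangle$.

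- **(A1)** $\varphi\to(\Diamond_\sigma(\varphi\wedge\alpha)\leftrightarrow\Diamond_\tau(\varphi\wedge\alpha))$
- **(A2)** $\neg\varphi\to(\Diamond_\sigma(\neg\varphi\wedge\alpha)\leftrightarrow\Diamond_\tau(\neg\varphi\wedge\alpha))$
- **(A3)** $\neg\varphi\wedge\langle<_\sigma\rangle(\varphi\wedge\alpha)\to\langle<_\tau\rangle(\varphi\wedge\alpha)$
- **(A4)** $\neg\varphi\wedge\langle\le_\sigma\rangle(\varphi\wedge\alpha)\to\langle\le_\tau\rangle(\varphi\wedge\alpha)$

By the representation results of [6, Section 4.1], an operator is *DP$i$-compliant* exactly when it validates (A$i$) on all preference models. We take this as the definition. The original (DP$i$) implies DP$i$-compliance.

**Definition 3.** Let $X\subseteq\{1,2,3,4\}$. An operator is *$X$-compliant* if it is DP$i$-compliant for every $i\in X$.

- $\mathsf H_X$ is the set of formulas derivable, by modus ponens and necessitation, from the static axioms, the basic reduction axioms and (A$i$) for $i\in X$.
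- $\mathrm{Log}_X$ is the set of formulas valid in every $\langle M,\star\rangle$ with $\star$ $X$-compliant.
- $\mathrm{Log}^{\mathrm{fin}}_X$ is defined likewise, with $M$ finite.

The soundness theorem of [6, Section 4.3] gives $\mathsf H_X\subseteq\mathrm{Log}_X\subseteq\mathrm{Log}^{\mathrm{fin}}_X$. We shall use two auxiliary semantics.

**Definition 4.** A *Kripke structure* interprets each indexed diamond by an arbitrary binary relation, and $E$ by the universal relation. An *$X$-exact family* consists of preference models $\langle W,\le_\sigma,V\rangle$, for $\sigma$ in a finite prefix-closed set $\Sigma$, such that $\le_\sigma$ and $\le_{\sigma\varphi}$ are related by the original (DP$i$) whenever $i\in X$ and $\sigma\varphi\in\Sigma$.

## 4. Combining Postulates in DPL

### 4.1. Completeness and upper bounds for DP1 and DP2

Each schema has infinitely many instances. Our first result says that, for the first two postulates, instances of exponential modal depth suffice.

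**Theorem 5.** *Let $X\subseteq\{1,2\}$. From a formula $\theta$ of length $n$ one can compute, in time $\mathrm{tower}(2^{O(n)})$, a conjunction $\mathrm{Ax}_\theta$ of theorems of $\mathsf H_X$ such that the following are equivalent:*

1. *$\theta$ is consistent with $\mathsf H_X$;*
2. *$\theta\wedge A\,\mathrm{Ax}_\theta$ is satisfiable in a Kripke structure;*
3. *$\theta$ is satisfiable in an $X$-exact family;*
4. *$\theta$ is satisfiable with an $X$-compliant operator.*

*Hence $\mathsf H_X=\mathrm{Log}_X$, and this set is in Tower.*

With a single postulate, a finite automaton can recognise which comparisons between worlds follow from others. This gives a much better bound.

**Proposition 6.** *$\mathrm{Log}_\emptyset$, $\mathrm{Log}_{\{1\}}$ and $\mathrm{Log}_{\{2\}}$ are elementary.*

### 4.2. A matching lower bound

Under both postulates, the orders obtained by revising with $p$ and with $\neg p$ agree inside $p$ and inside $\neg p$. They may disagree across this boundary. A path that keeps crossing the boundary then behaves like a head moving on a tape: whenever it returns to a position, it is strictly below the world it left there. This suffices to measure non-elementary distances.

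**Theorem 7.** *Let $\Lambda\supseteq\mathsf H_{\{1,2\}}$ be a set of formulas, each valid on finite models under every operator that satisfies the original (Faith) and (DP1)–(DP4). Then $\Lambda$ is Tower-hard, already for formulas whose only dynamic modalities are unnested occurrences of $[\star p]$ and $[\star\neg p]$. In particular, $\mathrm{Log}_{\{1,2\}}$ is Tower-complete.*

This rules out any elementary substitute for the method of reduction axioms.

**Corollary 8.** *There is no elementary-time reduction of $\mathrm{Log}_{\{1,2\}}$ to static Preference Logic. No elementary function of the length of a theorem of $\mathsf H_{\{1,2\}}$ bounds the number of symbols in its shortest proof.*

Indeed, either would give an elementary decision procedure, the first by Proposition 6 and the second by exhaustive search.

### 4.3. Adding DP3 or DP4

DP1-compliance lets a comparison made after revision be matched, before revision, by a different but equivalent world. With (A3) or (A4), a formula can force that world to be different. Repeating this with two inputs produces arbitrarily long rows of worlds, which can hold a computation.

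**Theorem 9.** *Let $X$ contain $1$ and at least one of $3,4$.*

*(a) Let $\Lambda\supseteq\mathsf H_X$ be a set of formulas, each valid on finite models under every DP1-compliant operator that satisfies the original (Faith) and (DP2)–(DP4). Then $\Lambda$ is undecidable. In particular, $\mathsf H_X$ and $\mathrm{Log}_X$ are undecidable.*

*(b) $\mathrm{Log}^{\mathrm{fin}}_X$ is not recursively enumerable. The same holds if the operators must also satisfy (Faith).*

*Both claims hold already for formulas with only two dynamic modalities, never nested.*

The soundness theorem of [6] applies to every class of preference models. By (b), it has no counterpart for completeness over the class of finite models, whatever recursive set of axioms is added.

The same construction shows that compliance changes the set of valid formulas.

**Fact 10.** *Some formula is valid under every operator satisfying the original (DP1) together with (DP3) or (DP4), but is refuted on a finite model by a $\{1,2,3,4\}$-compliant operator satisfying (Faith).*

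## 5. Related Work

The closest work is that of Souza, Vieira and Moreira [6], to whom the semantics, the notion of compliance, the calculi and their soundness are due. They do not study decidability. Complete calculi are known for particular revision policies [4, 5], and Baltag, Fiutek and Smets [9] recently gave such calculi for three contraction policies. Our results concern all operators obeying a set of postulates. We know of no earlier complexity bounds for these logics.

Liberatore [10] and Schwind et al. [11] study the complexity of iterated change for specific kinds of operators. Sauerwald and Beierle [12] construct Darwiche–Pearl operators that simulate Turing machines. There the machine is built into the operator, which says nothing about the formulas valid for all operators. In our reductions the machine is described by a formula.

The schemata (A1)–(A4) resemble the inclusion axioms of grammar logics. Context-free grammar logics can be undecidable [13], as can multimodal logics given by Horn conditions on transitive relations [14]. Those results choose axioms to suit the reduction. Here the axioms are given, and their instances cannot refer back to an earlier order. Proposition 6 follows the idea of Demri's translation of regular grammar logics into dynamic logic [15].

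We also borrow several general techniques. Theorem 7 uses Stockmeyer's nested yardsticks [16]. Theorem 5 selects extremal witnesses in the manner of Fine [17], and spends a budget of modal depth as in Visser's layered bisimulations [18]. Its bound on visits is analogous to Hennie's bounded crossing sequences [19]. The growing rows of Theorem 9 resemble products of modal logics with expanding domains [20].

## 6. Final Considerations

We have classified the decision problem for all eight sets of generalised Darwiche–Pearl postulates that contain DP1. The calculus of [6] is complete and decidable for two of them, and for one of these no elementary algorithm exists. For the other six the logic is undecidable, and its finite-model version is not recursively axiomatisable. Since the contraction postulates CR1 and CR2 of [6] coincide with DP2 and DP1, their joint logic is Tower-complete as well.

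Our lower bounds use incomparable worlds and unboundedly many atoms, and we make no claim about total preorders. We have not classified the sets that omit DP1 but contain DP3 or DP4. Nor have we determined whether $\mathsf H_X=\mathrm{Log}_X$ in the undecidable cases, where infinite models are allowed.

## Appendix A. Proofs of the results

When a formula $\theta$ is fixed, $\Sigma$ denotes the tree of prefixes of its indices, including $\varepsilon$. We write $\mathcal L^d_\sigma$ for the formulas of $\mathcal L_\sigma$ of modal depth at most $d$ that use only indices in $\Sigma$ and atoms of $\theta$, including the atoms in its indices. Up to equivalence in Kripke structures, this set is finite.

We write $x\equiv^d_\sigma y$ if the worlds $x,y$ agree on $\mathcal L^d_\sigma$. The formula $t^d_\sigma(x)\in\mathcal L^d_\sigma$ defines the equivalence class of $x$.

### A.1. Proof of Theorem 5

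Put
$$K=n2^n+1,\qquad D=(n+1)(K+1),\qquad d(\sigma,m)=D-|\sigma|K-m .$$
For $\sigma\in\Sigma$ and $1\le m\le K$ we have $n+1\le d(\sigma,m)<D$. In this range, every value $d(\sigma\varphi,\cdot)$ is smaller than every value $d(\sigma,\cdot)$.

Let $\mathrm{Ax}_\theta$ be the conjunction of the instances of (P1)–(P4) and (A$i$), $i\in X$, with indices in $\Sigma$, where $\alpha,\beta$ range over normal forms of depth at most $D+1$ in the appropriate language. Each additional level of depth costs a bounded number of exponentials, which gives the stated time. Satisfiability in Kripke structures is elementary, by filtration [21]. So membership in Tower will follow from the equivalences.

**(4)⇒(1).** This is soundness [6].

**(1)⇒(2).** Take a maximal consistent set containing $\theta$, and all maximal consistent sets with the same $E$-formulas. Make $y$ a $\Diamond_\sigma$-successor of $x$ if $\Diamond_\sigma\alpha\in x$ for all $\alpha\in y\cap\mathcal L_\sigma$. Each $\Diamond_\sigma$ is normal on $\mathcal L_\sigma$: its necessitation rule follows from that of $A$ and the theorem $\Diamond_\sigma\alpha\to E\alpha$. The usual truth lemma [21] applies, and all of $\mathsf H_X$ is true throughout this structure. This step works for every $X\subseteq\{1,2,3,4\}$.

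**(3)⇒(4).** An operator is a function of the model, so we first make the members of the family distinct. Choose pairwise distinct equivalence relations $\sim_\sigma$ on a set $I$. Define $M_\sigma$ on $W\times I$, with the valuation of the first coordinate, by
$$(w,i)\le(w',j)\iff w\le_\sigma w'\text{ and }i\sim_\sigma j.$$
These are distinct preference models. Set $\star(M_\sigma,\varphi)=M_{\sigma\varphi}$ when $\sigma\varphi\in\Sigma$, and $\star(M,\varphi)=M$ otherwise.

By induction on formulas, truth at $(w,i)$ in any $\langle M_\sigma,\star\rangle$ is independent of $i$. Likewise $\theta$ holds at $(w,i)$ in $\langle M_\varepsilon,\star\rangle$ iff it holds at $w$ in the family. Independence of $i$ and exactness give the required axioms at the steps from $M_\sigma$ to $M_{\sigma\varphi}$. At all other steps they are trivial.

**(2)⇒(3).** Work in a Kripke structure $\Omega$ in which $\mathrm{Ax}_\theta$ is true everywhere. For an input $\varphi$, call the side $\varphi$ *guarded* if $1\in X$, and the side $\neg\varphi$ *guarded* if $2\in X$. For $d\le D$ define:

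- $y\approx^d_\sigma x$ if $x,y$ agree on $\langle\le_\sigma\rangle\alpha$ and $\langle<_\sigma\rangle\alpha$ for all $\alpha\in\mathcal L^d_\sigma$;
- $y\prec^d_\sigma x$ if $y\vDash\langle\le_\sigma\rangle\alpha$ implies $x\vDash\langle<_\sigma\rangle\alpha$ for all $\alpha\in\mathcal L^d_\sigma$.

The first is an equivalence relation. The second is transitive, by (P1), and invariant under the first. Both persist when $d$ is lowered, and both depend only on $\equiv^{d+1}_\sigma$-classes.

**Lemma 11.** *(a) Let $\alpha\in\mathcal L^D_\sigma$. If $x\vDash\langle<_\sigma\rangle\alpha$, some $y\prec^D_\sigma x$ satisfies $\alpha$. If $x\vDash\langle\le_\sigma\rangle\alpha\wedge\neg\langle<_\sigma\rangle\alpha$, some $y\approx^D_\sigma x$ satisfies $\alpha$.*

*Now let $\tau=\sigma\varphi$, and let $x,y$ satisfy the same guarded side $s$ of $\varphi$.*

*(b) For $d<D$, $y\prec^{d+1}_\sigma x$ implies $y\prec^d_\tau x$, and likewise for $\approx$.*

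*(c) If $y\prec^d_\tau x$, some $y'\equiv^d_\tau y$ has $y'\prec^D_\sigma x$. If $y\approx^d_\tau x$ and $y\nvDash\langle<_\tau\rangle t^d_\tau(y)$, some $y'\equiv^d_\tau y$ has $y'\approx^D_\sigma x$.*

*Proof.* (a) In the first case any witness works, by (P2). In the second, apply (P4) with $\beta=t^{D+1}_\sigma(x)$. It gives a weak successor $y\vDash\alpha$ of $x$ that has a weak successor $x'\equiv^{D+1}_\sigma x$. By (P2), the relevant diamond formulas pass from $x'$ to $y$ and from $y$ to $x$.

(b) Let $\gamma=\Diamond_\tau\alpha$ hold at $y$, with $\alpha\in\mathcal L^d_\tau$. Then $y\vDash\langle\le_\sigma\rangle(s\wedge\gamma)$. In the case of $\approx$, so does $x$. Then $x\vDash\langle\le_\tau\rangle\gamma$ by (A1) or (A2), and $x\vDash\gamma$ by (P2). The converse is symmetric. In the case of $\prec$, take $\gamma=\langle\le_\tau\rangle\alpha$. We get $x\vDash\langle<_\sigma\rangle(s\wedge\gamma)$, hence $x\vDash\langle<_\tau\rangle\gamma$, hence $x\vDash\langle<_\tau\rangle\alpha$.

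(c) Put $t=t^d_\tau(y)$. In the first case $x\vDash\langle<_\tau\rangle t$, and in the second $x\vDash\langle\le_\tau\rangle t\wedge\neg\langle<_\tau\rangle t$. Since $t$ implies $s$, (A1) or (A2) lets us replace the index $\tau$ of these diamonds by $\sigma$. Apply (a). ∎

**Sheets.** Form a multigraph on $\Sigma$. Between $\sigma$ and $\sigma\varphi$ put one edge labelled $s$ for each guarded side $s$ of $\varphi$, and infinitely many unlabelled *spare* edges. Let $T$ be its universal cover. Thus $T$ is a tree, each vertex lies over a history, and the edges at a vertex over $\sigma$ correspond bijectively to the edges at $\sigma$.

A *sheet* for $y\in\Omega$ is a subtree of $T$ with exactly one vertex over each history. Its edge over $\{\sigma,\sigma\varphi\}$ must be labelled $s$ if $y$ satisfies the guarded side $s$, and must be spare if $y$ satisfies no guarded side.

**The construction.** We create *nodes*. A node $a$ has a world $\lambda(a)\in\Omega$ and a sheet for that world. We say that $a$ *visits* the vertices of its sheet, and write $a_\sigma$ for the one over $\sigma$. Nodes are grouped into *layers*, which form a forest. For each $x\in\Omega$ we start a root layer with a single node $a$, where $\lambda(a)=x$.

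A *request* is a pair $(\sigma,\psi)$ such that $\langle\le_\sigma\rangle\psi$ or $\langle<_\sigma\rangle\psi$ is a subformula of $\theta$. To *serve* it at $a$ is to create a node $b$ with $b_\sigma=a_\sigma$ and $\lambda(b)\vDash\mu_\sigma\psi$. Each layer $C$ is processed in two phases.

1. Suppose $a\in C$, $\lambda(a)\vDash\langle\le_\sigma\rangle\psi\wedge\neg\langle<_\sigma\rangle\psi$, and no visitor $c\in C$ of $a_\sigma$ has $\lambda(c)\vDash\psi$. Serve the request at $a$ and add the new node to $C$. Repeat fairly, for at most $\omega$ steps.
2. For every $a\in C$ and every request with $\lambda(a)\vDash\langle<_\sigma\rangle\psi$, serve it at $a$. The new node starts its own child layer of $C$.

The *past* of $b$ consists of the nodes of its ancestor layers and the earlier nodes of its own layer. We maintain two invariants for every node $b$.

- **(I1)** No spare edge of the sheet of $b$ lies in the sheet of a node in its past.
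- **(I2)** Let $m$ count the visitors of $b_\rho$ among $b$ and its past. Then $m\le K$. For each such visitor $c$, we have $\lambda(b)\approx^{d(\rho,m)}_\rho\lambda(c)$ if $c$ is in the layer of $b$, and $\lambda(b)\prec^{d(\rho,m)}_\rho\lambda(c)$ otherwise.

We show how to serve $(\sigma,\psi)$ at $a$ while keeping them. Let $u=a_\sigma$, and let $\Pi$ be the past of the new node $b$. Note that $a$ lies in the latest layer meeting $\Pi$.

*Step 1: a first witness.* By Lemma 11(a) and (P3), there is $y_0\vDash\mu_\sigma\psi$ with $y_0\approx^D_\sigma\lambda(a)$ in phase 1, or $y_0\prec^D_\sigma\lambda(a)$ in phase 2. Give $b$ a sheet for $y_0$ through $u$ that satisfies (I1). This is possible because each vertex has at most $K$ visitors in $\Pi$. The world $\lambda(b)$ will agree with $y_0$ on the atoms of $\theta$.

*Step 2: old vertices.* Call a vertex of this sheet *old* if it has a visitor in $\Pi$. Let $v\ne u$ be old, let $v'$ be its neighbour towards $u$, and let $C$ be the latest layer containing a visitor of $v$ in $\Pi$.

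Consider the nodes of $\Pi$ in $C$ or later layers. Each of them, except the first node of $C$, shares a vertex with the node at which it was created, and that node is also among them. So the union of their sheets is connected. It contains $v$ and $u$, and hence the edge $vv'$. Choose one of these nodes, $c_v$, whose sheet contains that edge. It visits $v$, so it lies in $C$. Put also $c_u=a$.

The old vertices therefore form a subtree containing $u$. By (I1) all its edges are labelled. In particular, $y_0$ and $\lambda(c_v)$ satisfy the guarded side that labels $vv'$.

*Step 3: counting visitors.* No $b'\in\Pi$ was created for the same request at the same vertex $u$. Otherwise $\lambda(b')\vDash\mu_\sigma\psi$, and (I2) gives two cases.

- If $b'$ is in the layer of $a$, then $\lambda(a)\nvDash\langle<_\sigma\rangle\psi$, and $b'$ itself blocks phase 1.
- If $b'$ is in an earlier layer, then $\lambda(a)\nvDash\langle\le_\sigma\rangle\psi$.

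In neither case would the request be served at $a$.

If $v$ is old, the path from $v$ to $u$ consists of labelled edges. So $u$ is determined by $v$, $\sigma$ and the atoms of $\theta$ true at $y_0$. The same reasoning applied when the earlier nodes were created. Hence distinct visitors of $v$ in $\Pi\cup\{b\}$, other than the first, differ in their request or in these atoms. There are thus at most $n2^n+1=K$ visitors.

For an old vertex $v$ over $\rho$, with $m$ visitors including $b$, write $d_v=d(\rho,m)$. Say that $y$ *fits $v$ at depth $d$* if $y\approx^d_\rho\lambda(c_v)$ when $c_v$ is in the layer of $b$, and $y\prec^d_\rho\lambda(c_v)$ otherwise.

The visitors of $v$ in $\Pi$ are related as in (I2) at depth $d_v+1$, and $c_v$ lies in the latest of their layers. So if $y$ fits $v$ at a depth $d\le d_v+1$, it bears the relation required by (I2), at depth $d$, to *every* visitor of $v$ in $\Pi$. It remains to make one world fit each old $v$ at depth $d_v$.

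*Step 4: shorter histories.* Let $u=u_0,u_1,\dots,u_r$ be the old vertices over prefixes of $\sigma$. They form a path, over successively shorter histories $\sigma=\sigma_0,\dots,\sigma_r$. We find worlds $y_i$ fitting $u_i$ at depth $D$, with
$$y_{i+1}\equiv^{\,d_{u_i}+1}_{\sigma_i}y_i .$$
These equivalences become finer as $i$ grows. So every $y_i$ satisfies $\mu_\sigma\psi$, and also the conjunction $\pi$ of the literals over the atoms of $\theta$ that are true at $y_0$.

The world $y_0$ fits $u_0$. Given $y_i$, the node $c=c_{u_{i+1}}$ also visits $u_i$. So $y_i$ bears the required relation to $\lambda(c)$ at index $\sigma_i$ and depth $d_{u_i}+1$, and Lemma 11(c) gives $y_{i+1}$.

The side condition of that lemma holds. Indeed, $y_i\nvDash\langle<_\sigma\rangle(\pi\wedge\psi)$. Applying (A1) or (A2) along the labelled path $u_0,\dots,u_i$ gives $y_i\nvDash\langle<_{\sigma_i}\rangle(\pi\wedge\psi)$, and $t^{d_{u_i}+1}_{\sigma_i}(y_i)$ implies $\pi\wedge\psi$.

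Set $\lambda(b)=y_r$. Since $y_r\equiv^{d_{u_i}+1}_{\sigma_i}y_i$, it fits each $u_i$ at depth $d_{u_i}$.

*Step 5: the other histories.* Any other old vertex $v$ lies over some $\rho\varphi$, with its neighbour $v'$ towards $u$ lying over $\rho$. By induction on the distance from $u$, $\lambda(b)$ fits $v'$ at depth $d_{v'}>d_v$. Since $c_v$ visits $v'$, Lemma 11(b) shows that $\lambda(b)$ fits $v$ at depth $d_v$. This establishes (I2).

**The family.** Let $W$ be the set of all nodes, with the valuation inherited through $\lambda$. Put $b\le_\sigma a$ if $b_\sigma=a_\sigma$ and the layer of $b$ equals or descends from that of $a$. This is a preorder, whose strict part corresponds to proper descent. Strict chains have at most $K$ members, so it is well-founded.

If $a,b$ satisfy the same guarded side of $\varphi$, then $a_\sigma=b_\sigma$ iff $a_{\sigma\varphi}=b_{\sigma\varphi}$. So the family is $X$-exact.

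Finally, $a$ and $\lambda(a)$ satisfy the same subformulas of $\theta$, by induction. For an indexed diamond, truth at $a$ implies truth at $\lambda(a)$ by (P1) and (I2), and the two phases give the converse. For $E$, use that $\lambda$ is onto $\Omega$. ∎

### A.2. Proof of Proposition 6

Streett [22] proved that satisfiability is elementary for Propositional Dynamic Logic with converse and with formulas $\Delta\pi$, meaning that the program $\pi$ can be repeated forever. By Theorem 5, it suffices to reduce satisfiability in $X$-exact families to this logic.

For $X=\{1\}$, let $\mathrm{link}(\rho,\rho')$ be the conjunction of the inputs on the path between $\rho$ and $\rho'$ in $\Sigma$. For $X=\{2\}$ negate each conjunct, and for $X=\emptyset$ replace each by $\bot$.

Take atomic programs $\mathrm{down}_\rho$ and $\mathrm{tie}_\rho$ for $\rho\in\Sigma$, and one more, $\mathrm{jump}$. A *$\sigma$-walk* is a sequence $w_0,\dots,w_m$, with $m\ge0$, such that:

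- step $i$ follows $\mathrm{down}_{\rho_i}$, $\mathrm{tie}_{\rho_i}$ or the converse of $\mathrm{tie}_{\rho_i}$, for some $\rho_i$;
- $w_i\vDash\mathrm{link}(\rho_i,\rho_{i+1})$ for $0\le i\le m$, where $\rho_0=\rho_{m+1}=\sigma$.

It is *strict* if it has a down step. Both notions are given by finite automata with tests, hence by programs $\mathrm{walk}_\sigma$ and $\mathrm{strict}_\sigma$ of at most exponential size. Let $U$ be the iteration of the union of all atomic programs and their converses. Obtain $\theta'$ from $\theta$ by replacing $\langle\le_\sigma\rangle$, $\langle<_\sigma\rangle$ and $E$ with $\langle\mathrm{walk}_\sigma\rangle$, $\langle\mathrm{strict}_\sigma\rangle$ and $\langle U\rangle$, and adding the conjuncts $[U]\neg\Delta\,\mathrm{strict}_\sigma$.

Suppose $\theta$ holds in an $X$-exact family. Interpret $\mathrm{down}_\rho$ as $>_\rho$, $\mathrm{tie}_\rho$ as $\le_\rho\cap\ge_\rho$, and $\mathrm{jump}$ as the universal relation. We claim that $\mathrm{walk}_\sigma$ and $\mathrm{strict}_\sigma$ are $\ge_\sigma$ and $>_\sigma$, so that $\theta'$ holds. One-step walks give one inclusion.

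For the other, insert stationary tie steps so that the first and last indices are $\sigma$, and consecutive indices are equal or adjacent in $\Sigma$. Take a maximal block of steps whose common index $\rho\ne\sigma$ is farthest from $\sigma$. Both adjoining steps have as index the neighbour $\rho'$ of $\rho$ towards $\sigma$. So both ends of the block satisfy $\mathrm{link}(\rho,\rho')$. By transitivity and exactness, the block can be replaced by one $\rho'$-step of the same strictness. Repeating this leaves only $\sigma$-steps, which proves the claim.

Conversely, unravel a model of $\theta'$, along programs and their converses, into a tree in which each edge carries one atomic program in one direction. There $U$ is universal and $\mathrm{walk}_\sigma$ is a preorder. A non-strict walk can be reversed. A strict walk cannot be completed to a closed walk, because a closed walk in a tree crosses each of its edges in both directions. So $\mathrm{strict}_\sigma$ is the strict part of $\mathrm{walk}_\sigma$, and the added conjuncts exclude infinite descent. On a guarded side of $\varphi$, the formulas $\mathrm{link}(\sigma,\rho)$ and $\mathrm{link}(\sigma\varphi,\rho)$ are equivalent. Reading $\mathrm{walk}_\sigma$ as $\ge_\sigma$ thus gives an $X$-exact family satisfying $\theta$. ∎

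### A.3. Proof of Theorem 7

A *marking system* $G$ has a finite set $Q$ of states and an initial state $q_0$. Each state $q$ has a set $\mathrm{Ban}(q)\subseteq Q$, and a set of *demands* $(\delta,U)$ with $\delta\in\{-1,1\}$ and $U\subseteq Q$. A *run* is a tree labelled by pairs of a state and an integer position, with root $(q_0,0)$, such that:

- a node $(q,i)$ has one child for each demand $(\delta,U)$ of $q$, labelled $(q',i+\delta)$ for some $q'\in U$;
- no proper descendant of $(q,i)$ at position $i$ has its state in $\mathrm{Ban}(q)$.

Treat the states as atoms. For $s\in\{p,\neg p\}$, let $\bar s$ be the opposite literal, and put $s^{1}=s$ and $s^{-1}=\bar s$. Define
$$\theta_G=p\wedge q_0\wedge A\bigwedge_{q,s}\Big(q\wedge s\to[<]\big(s\to\neg\textstyle\bigvee\mathrm{Ban}(q)\big)\wedge\displaystyle\bigwedge_{(\delta,U)}\langle<_{s^\delta}\rangle\big(\bar s\wedge\textstyle\bigvee U\big)\Big),$$
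where $(\delta,U)$ ranges over the demands of $q$. Think of $p$ as marking the even positions. A step across $\{2j,2j+1\}$, in either direction, then has index $p$. A step across $\{2j-1,2j\}$ has index $\neg p$.

**Lemma 12.** *(a) If $\theta_G$ is consistent with $\mathsf H_{\{1,2\}}$, then $G$ has a run.*

*(b) If $G$ has a finite run, then $\theta_G$ is satisfiable on a finite model under an operator satisfying the original (Faith) and (DP1)–(DP4).*

*Proof.* (a) By Theorem 5, $\theta_G$ holds in a $\{1,2\}$-exact family. Choosing witnesses for the demands gives a tree of worlds with states and positions. The bans will be respected if $x_m<x_0$ for every downward path $x_0,\dots,x_m$, $m>0$, whose ends have the same position.

We prove this by induction on $m$. If an intermediate node has that position, use transitivity. Otherwise $x_1$ and $x_{m-1}$ have the same position, so $x_{m-1}\le x_1$. The first and last steps have the same index $s$. Exactness gives $x_{m-1}\le_sx_1$, so $x_m<_sx_0$, and exactness again gives $x_m<x_0$.

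(b) The worlds are the nodes of the run and two further worlds $o_p,o_{\neg p}$. A node satisfies its state, and satisfies $p$ iff its position is even. The world $o_s$ satisfies $s$ and no state. Define three partial orders.

- In $M$, a node lies below its proper ancestors at the same position, and $o_s$ lies below all nodes satisfying $s$.
- In $M_s$, for $s\in\{p,\neg p\}$, a node lies below a proper ancestor if both positions belong to one pair of index $s$. In addition $o_s<_so_{\bar s}$, and both lie below all nodes.

The three orders agree on the $p$-worlds and on the $\neg p$-worlds. In $M$ no $p$-world is comparable with a $\neg p$-world. So the change from $M$ to $M_s$ on input $s$ satisfies (DP1)–(DP4). It satisfies (Faith) because $o_s$ is the least $s$-world of $M$ and the least world of $M_s$.

Put $\star(M,\varphi)=M_s$ when $\varphi$ is equivalent to $s$, and use lexicographic revision in all other cases. Then $\theta_G$ holds at the root. ∎

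**Computations as words.** A *pattern* consists of an alphabet $\Gamma$, subsets $\Gamma^0$ and $F$, an initial letter $\iota\in\Gamma^0$, and binary relations $\mathrm{Hor}$ and $\mathrm{Ver}$, where no pair in $\mathrm{Hor}$ ends in $\iota$. An *$\ell$-word* is a finite or infinite word $w$ such that:

- **(W1)** $w_1=\iota$, consecutive letters are in $\mathrm{Hor}$, and a letter is in $F$ iff it is the last;
- **(W2)** $w_i\in\Gamma^0$ for $i\le\ell$, and $(w_{i-\ell},w_i)\in\mathrm{Ver}$ for $i>\ell$.

Consider a deterministic Turing machine started on the first of $\ell-1\ge2$ blank cells. We assume that it never leaves these cells or re-enters its initial state. It may detect an end of the tape in a stationary step. Write a configuration as $\#$ followed by $\ell-1$ symbols, the scanned one carrying the state. The concatenation $u$ of the successive configurations obeys a rule $u_{i+\ell}=\gamma(u_{i-1},u_i,u_{i+1})$, where $u_0$ is blank and $\gamma$ does not depend on $\ell$.

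The machine has the following pattern.

- The letters are the triples of symbols whose middle does not carry the rejecting state.
- $\iota=(u_0,u_1,u_2)$, and $F$ consists of the triples whose middle carries the accepting state.
- $\Gamma^0$ consists of $\iota$, the triples beginning with $u_1u_2$, and the triples with blank middle.
- $\mathrm{Hor}$ relates $abc$ to $bcd$ when $bcd\ne\iota$.
- $\mathrm{Ver}$ relates $abc$ to the triples with middle $\gamma(a,b,c)$.

By induction on $i$, the middle of the $i$-th letter of any $\ell$-word is $u_i$. So if the machine rejects, there is no $\ell$-word. If it accepts after $t$ steps, $\ell$-words exist, and they all end at the first accepting symbol. Their common length exceeds $t\ell$.

**Yardsticks.** Given a machine $Z$ and $k\ge1$, define patterns $P_0,\dots,P_k$, whose components we index accordingly.

- $P_0$ has letters $1,2,3$, with $\iota=1$, $F=\{3\}$ and $\mathrm{Hor}$ the successor relation. Its only word satisfying (W1) has length $\ell_0=3$.
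- For $0<j<k$, $P_j$ is the pattern of a fixed machine that counts in binary through all contents of its tape and accepts. Let $\ell_j$ be the length of its $\ell_{j-1}$-words. Then $\ell_j\ge2^{\ell_{j-1}}$.
- $P_k$ is the pattern of $Z$.

A *word of level $j$* is an $\ell_{j-1}$-word of $P_j$, or the word $123$ if $j=0$.

The states of $G$ are the triples $(j,c,a)$ with $c\in\Gamma_j$ and $a\in\Gamma_{j+1}$, where $\Gamma_{k+1}=\{*\}$. The initial state is $(k,\iota_k,*)$. With $\delta_j=(-1)^j$, the state $(j,c,a)$ has these demands:

- if $c\notin F_j$, the demand to *continue*, $(\delta_j,\{(j,c',a):(c,c')\in\mathrm{Hor}_j\})$;
- if $j>0$, the demand to *check*, $(-\delta_j,\{(j-1,\iota_{j-1},c)\})$.

For $j>0$ it bans the states $(j-1,c',a')$ such that either

- $c'\in F_{j-1}$ and $(c,a')\notin\mathrm{Ver}_j$, or
- $c=\iota_j$, $c'\notin F_{j-1}$ and $a'\notin\Gamma^0_j$.

There are no other bans.

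**Lemma 13.** *If $G$ has a run, a word of level $k$ exists. If a finite word of level $k$ exists, $G$ has a finite run.*

*Proof.* In a run, start at a node with state $(j,\iota_j,a)$ and follow the demands to continue. This spells a word $w$ satisfying (W1). We show by induction on $j$ that $w$ is a word of level $j$. The case $j=0$ is clear.

Let $j>0$ and $\ell=\ell_{j-1}$. By induction, the check at $w_i$ starts a path of exactly $\ell$ nodes. This path carries $w_i$ as its third component and runs backwards, so for $r<i$ its $r$-th node is at the position of $w_{i-r}$.

If $i>\ell$, its last node is a descendant of the node of $w_{i-\ell}$, at the same position. The first ban gives $(w_{i-\ell},w_i)\in\mathrm{Ver}_j$. If $1<i\le\ell$, its $(i-1)$-th node is not last and is at the position of $w_1$. The second ban gives $w_i\in\Gamma^0_j$. This proves (W2).

Conversely, fix a finite word of each level. Lay out the word of level $k$ as a path. At each node of level $j>0$, recursively attach the word of level $j-1$ as its check. This finite tree meets all demands.

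The descendants of level $j-1$ of a node $w_m$ of level $j$ lie on the checks of the $w_i$ with $i\ge m$. Such a descendant at the position of $w_m$ is the $(i-m)$-th node of its path. If it is last, then $i-m=\ell$, so $(w_m,w_i)\in\mathrm{Ver}_j$. If it is not last and $m=1$, then $i\le\ell$, so $w_i\in\Gamma^0_j$. Since $\iota_j$ occurs only at $m=1$, no ban is violated. ∎

Now take a language in Tower and an input $z$. Let $Z$ write $z$ and run a decision procedure for the language. Choose $k$, elementary in $|z|$, so that $\ell_{k-1}-1$ cells suffice. Then $\theta_G$ is computable in elementary time.

If $Z$ rejects, Lemmas 12(a) and 13 give $\neg\theta_G\in\mathsf H_{\{1,2\}}\subseteq\Lambda$. If $Z$ accepts, Lemmas 12(b) and 13 give $\neg\theta_G\notin\Lambda$. As Tower is closed under complement, $\Lambda$ is Tower-hard. Theorem 5 supplies the upper bound for $\mathrm{Log}_{\{1,2\}}$. ∎

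### A.4. Proofs of Theorem 9 and Fact 10

Let $Z$ be a deterministic two-counter machine, started with both counters zero and making at least two steps. Each non-halting state has either one transition of kind $\mathrm{inc}_j$, or two transitions of kinds $\mathrm{dec}_j$ and $\mathrm{zero}_j$. The halting states are *accept* and *reject*.

These machines effectively simulate Turing machines [23]. So no decidable set separates the accepting machines from the rejecting ones. Also, among machines with no transition to *reject*, the non-halting ones are not recursively enumerable.

**Records.** Take a path of $m-1$ transitions from the initial state, ignoring the counter values. Let $\#Y(i)$ be the number of transitions of kind $Y$ among the first $i-1$. The *record* of the path is the word $c_0\dots c_m$, where $c_0=\triangleright$, and for $i\ge1$ the letter $c_i$ lists:

- $i \bmod 4$;
- the state after $i-1$ transitions, and the kind of the last of them, if any;
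- $\#Y(i)\bmod 2$ for each kind $Y$, called the *$Y$-bit* of $c_i$.

The *parity* of $c_i$ is $i\bmod2$. Write $c\to c'$ if $c'$ results from $c$ by one transition, or if $c=\triangleright$ and $c'=c_1$. The records are the $\to$-paths from $\triangleright$. We never have both $c\to c'$ and $c'\to c$.

A letter of kind $\mathrm{dec}_j$ has the *test* $(\mathrm{dec}_j,\mathrm{inc}_j)$, and a letter of kind $\mathrm{zero}_j$ has the test $(\mathrm{inc}_j,\mathrm{dec}_j)$. A record $c_0\dots c_m$ *passes* if $c_m$ has no test, or has the test $(Y,Y')$ and $\#Y(m)\le\#Y'(m)$. If $c_0\dots c_{m-1}$ follows the true computation, then $c_0\dots c_m$ does so iff it passes.

**The formula.** A *cell* is a triple $\kappa=(c,h,f)$, with $c$ a letter, $h\in\{0,1,2,3\}$ and $f\in\{0,1\}$. It has the parity of $c$, and is *open* if $h=3$. Put $\kappa'\le\kappa$ if the letters coincide and both numbers of $\kappa'$ are at most those of $\kappa$. A *mode* is either *build* or a triple $(Y,Y',b)$ consisting of a test and a bit.

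We use atoms $p_0,p_1,g$, an atom $a_\kappa$ for each cell, an atom $r_c$ for each letter, and an atom for each mode. Worlds satisfying $g$ are *good*. The index $e\in\{0,1\}$ abbreviates the history $p_e$.

A world *has* the cell $\kappa$ of parity $e$ if, among the cells $\kappa'$ of parity $e$, it satisfies $\langle<_e\rangle a_{\kappa'}$ exactly for $\kappa'\le\kappa$. This is expressed in $\mathcal L^1_e$, and a world has at most one cell of each parity.

The formula $\theta_Z$ says that the current world is good and has the cells $(\triangleright,2,1)$ and $(c_1,3,1)$, that every good world satisfies (G1)–(G5), and that every world satisfies (R).

- **(G1)** It satisfies $p_0\wedge p_1$ and exactly one mode. It has a *left* cell $(c,h,f)$ and a *right* cell $(c',h',f')$, with $c\to c'$.
- **(G2)** If $h'=3$, then $c'$ is not rejecting. If moreover $c'$ is not accepting, then $\langle<_e\rangle r_{c'}$ holds, where $e$ is the parity of $c'$.
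- **(G3)** If $h'=3$ and $c'$ has the test $(Y,Y')$, then some good $\langle<\rangle$-successor has a mode $(Y,Y',\cdot)$ and the cell $(c',1,0)$.
- **(G4)** If the mode is $(Y,Y',b)$ and $h'=1$, then $b$ is the $Y$-bit of $c'$. If moreover $c\ne\triangleright$, some good $\langle<\rangle$-successor has a mode $(Y,Y',\cdot)$ and a cell $(c,1,\cdot)$.
- **(G5)** If the mode is $(Y,Y',b)$, $f'=0$, and either $f=1$ or $c=\triangleright$, then $b$ is the $Y'$-bit of $c'$.
- **(R)** If $r_c$ holds and $c$ has parity $e$, then $\neg p_e$ holds, and some good $\langle<\rangle$-successor has left letter $c$ and an open right cell.

The only dynamic modalities needed are $[\star p_0]$ and $[\star p_1]$, and they are not nested.

**Lemma 14.** *Suppose $\theta_Z$ is satisfied in a Kripke structure throughout which $\mathsf H_X$ is true. Then $Z$ does not reject. If $Z$ does not halt, the structure has arbitrarily long $\langle<\rangle$-paths.*

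*Proof.* Here "successor" means $\langle<\rangle$-successor. For $d\ge1$, a *$d$-row* of width $m$ for a record $c_0\dots c_m$ is a sequence $x_1,\dots,x_m$ of good worlds such that $x_i$ has the letters $c_{i-1},c_i$, and $x_i\equiv^d_{i\bmod2}x_{i+1}$ for $i<m$. All its worlds have the same mode. The right cell of $x_i$ is the left cell of $x_{i+1}$, and we call it cell $i$ of the row.

*Lowering a row.* Let $x_1,\dots,x_m$ be a $(d+1)$-row, and let $y_i$ be a good successor of some $x_i$. We claim that $y_i$ belongs to a $d$-row $y_1,\dots,y_m$ for the same record, in which each $y_j$ is a successor of $x_j$ and no cell has increased.

Suppose $y_j$ is chosen, and let $x_{j'}$ be a neighbour of $x_j$, with $x_j\equiv^{d+1}_ex_{j'}$. The formula $t=t^d_e(y_j)$ implies $g\wedge p_e$. By (A1), $x_j\vDash\langle<_e\rangle t$. So $x_{j'}\vDash\langle<_e\rangle t$, and (A1) gives $x_{j'}\vDash\langle<\rangle t$. Let $y_{j'}$ be a witness. Working outwards from $i$ defines the whole sequence.

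If $y_j\vDash\langle<_e\rangle a_\kappa$, then $x_j\vDash\langle<_e\rangle\langle<_e\rangle a_\kappa$ by (A1), and so $x_j\vDash\langle<_e\rangle a_\kappa$. Hence no cell increases. In particular the letters are unchanged, which proves the claim.

*Extending a row.* Take a $(d+1)$-row of width $m$ whose last cell is open and not accepting. Let $e=m\bmod2$. By (G2) and (R), $x_m$ has a $\langle<_e\rangle$-successor $u\vDash\neg p_e$. In turn, $u$ has a good successor $y$ with left letter $c_m$ and an open right cell.

Let $t=t^d_e(y)$. Either (A3) or (A4), together with (P1), gives $u\vDash\langle\le_e\rangle t$. So $x_m\vDash\langle<_e\rangle t$ by (P2), and $x_m\vDash\langle<\rangle t$ by (A1). Lower the row through a witness $y_m$, and append $y$. The result is a $d$-row of width $m+1$ with an open last cell. Its first world is a successor of $x_1$.

*Testing a row.* We claim that the record of an $(m+1)$-row of width $m$ with an open last cell passes. Let $(Y,Y')$ be the test of $c_m$. Lower the row once using (G3), and then repeatedly using (G4). This gives rows $R_m,R_{m-1},\dots,R_1$, where $R_i$ is an $i$-row with a mode $(Y,Y',b_i)$, and its cell $i$ has $h=1$.

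Cell $m$ has $f=0$ in all these rows. Let $J(i)$ be the least $j\ge1$ such that cell $j$ of $R_i$ has $f=0$. Since cells do not increase, $J(1)\le\dots\le J(m)\le m$. By (G4) and (G5),
$$\#Y(i)\equiv b_i\equiv\#Y'(J(i))\pmod 2 .$$
The sequence $b_1,\dots,b_m$ changes value exactly $\#Y(m)$ times. Each change forces $\#Y'(J(i))$ to grow. Hence $\#Y(m)\le\#Y'(m)$.

*Conclusion.* A world satisfying $\theta_Z$ is a $d$-row of width 1 for every $d$. Given $k$, start with $d=2k$ and extend until the width is $k$ or an accepting letter appears. The row of width $m$ is a $(2k-m+1)$-row, so its record passes. By induction, all these records follow the true computation. By (G2), none ends in a rejecting letter. If $Z$ does not halt, their first worlds form a path of $k$ worlds. As $k$ was arbitrary, both assertions follow. ∎

**Lemma 15.** *If $Z$ accepts, $\theta_Z$ is satisfiable on a finite model under a DP1-compliant operator satisfying the original (Faith) and (DP2)–(DP4).*

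*Proof.* Let $c_0\dots c_N$ record the computation, so that $N\ge3$.

*Moments.* We define a finite tree of *moments*. Each has a width $m$, a mode, and cells numbered $0,\dots,m$.

The trunk consists of the moments $1,\dots,N$, with $m+1$ a child of $m$. Moment $m$ has width $m$ and mode *build*. Its cell $j$ is $(c_j,2,1)$ for $j<m$, and its cell $m$ is $(c_m,3,1)$.

If $c_m$ has a test $(Y,Y')$, attach below $m$ a further chain of moments $[m,m],[m,m-1],\dots,[m,1]$, all of width $m$. Let $J(i)$ be the least $j\ge1$ with $\#Y'(j)=\#Y(i)$. It exists and is at most $m$ because the record passes, and it is non-decreasing in $i$. Moment $[m,i]$ has mode $(Y,Y',\#Y(i)\bmod2)$. Its cell $j$ has letter $c_j$, has $h=2,1,0$ according as $j<i$, $j=i$, $j>i$, and has $f=0$ iff $j\ge J(i)$.

Going down the tree, widths do not decrease and cells do not increase.

*Worlds.* There are four sorts of worlds, each satisfying only the atoms listed.

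- $(t,i)$, for a moment $t$ and $1\le i\le\mathrm{width}(t)$, satisfies $g$, $p_0$, $p_1$ and the mode of $t$.
- $z_\kappa$, for each cell $\kappa$, satisfies $a_\kappa$.
- $u_m$, for $1\le m<N$, satisfies $r_{c_m}$ and $p_{(m+1)\bmod2}$.
- $o$ satisfies $p_0$ and $p_1$.

Let $B_j$ be the set of worlds of the form $(t,j)$ or $(t,j+1)$. Let $B_j^+$ be its subset with $\mathrm{width}(t)>j$.

*Orders.* We define three partial orders, each with least element $o$. In $M_e$, for $e\in\{0,1\}$, the remaining strict comparisons are generated by the following, for every $j$ of parity $e$:

- $(t',i')<_e(t,i)$ if both are in $B_j$ and $t'$ is a proper descendant of $t$;
- $z_\kappa<_e(t,i)$ if $(t,i)\in B_j$ and $\kappa$ is at most cell $j$ of $t$;
- $B_j<_eu_{j-1}$, if $u_{j-1}$ exists;
- $B_j^+<_eu_j<_e(j,j)$, if $u_j$ exists.

The moments occurring in $B_j^+$ are proper descendants of $j$, and cells do not increase down the tree. So transitive closure creates no cycle, and adds no comparison between two good worlds or between a good world and some $z_\kappa$.

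In $M$, the remaining strict comparisons are:

- $(t',i)<(t,i)$ if $t'$ is a proper descendant of $t$;
- $(t,m+1)<u_m$ for all $t$ of width greater than $m$;
- $z_\kappa<u_m$ iff $z_\kappa<_eu_m$, where $e=m\bmod2$.

Put $\star(M,\varphi)=M_e$ if $\varphi$ is equivalent to $p_e$, and use lexicographic revision in all other cases.

*The formula holds.* The world $(t,i)$ has exactly the cells $i-1$ and $i$ of $t$, which gives (G1). The worlds with an open right cell are the $(m,m)$. For these, $u_m$ witnesses (G2) and $([m,m],m)$ witnesses (G3). The world $(m+1,m+1)$ witnesses (R) at $u_m$.

Condition (G4) applies only at the worlds $([m,i],i)$. There the bit is correct, and $([m,i-1],i)$ is a witness when $i>1$. Condition (G5) applies only at $([m,i],J(i))$, where it holds by the choice of $J(i)$. So $\theta_Z$ holds at $(1,1)$.

*The postulates hold.* Only the change from $M$ to $M_e$ needs checking. The world $o$ gives (Faith). The $\neg p_e$-worlds are the $z_\kappa$ and the $u_j$ with $j$ of parity $e$. The two orders agree on them, which gives (DP2). Apart from $o$, a $p_e$-world lies below a $\neg p_e$-world in $M$ only in the comparisons $(t,j+1)<u_j$ with $j$ of parity $e$. These also hold in $M_e$, which gives (DP3) and (DP4).

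It remains to check (A1). For $j$ of parity $e$, call $(t,j)$ and $(t,j+1)$ *twins* when both exist. Since $N\ge3$, some pair of twins exists. Swapping a pair of twins is an automorphism of $M_e$. It is not an automorphism of $M$, where only $(t,j)$ lies below $(j,j)$.

Lexicographic revision preserves automorphisms. So no sequence of revisions leads from $M_e$ back to $M$, and each swap is an automorphism of every model reached from $M_e$. Twins therefore satisfy the same formulas of $\mathcal L_e$.

Among $p_e$-worlds, $w<x$ implies $w<_ex$. Conversely, let $w<_ex$ be $p_e$-worlds with $w\ne o$. Then $w=(t',i')$ lies in some $B_j$ with $j$ of parity $e$. Either $x=(t,i)\in B_j$, in which case $(t',i)<x$, or $x=u_{j-1}$, in which case $(t',j)<x$. In both cases $w$ or its twin lies below $x$ in $M$. This proves (A1) for the strict diamond. The weak case follows, since each $\le$ is the reflexive closure of its strict part. ∎

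**Proof of Theorem 9.** (a) If $Z$ accepts, then $\neg\theta_Z\notin\Lambda$ by Lemma 15. If $Z$ rejects, then $\neg\theta_Z\in\mathsf H_X\subseteq\Lambda$, since otherwise the canonical structure of A.1 would contradict Lemma 14. So a decision procedure for $\Lambda$ would separate accepting from rejecting machines.

(b) Consider machines with no transition to *reject*. If $Z$ halts, Lemma 15 satisfies $\theta_Z$ on a finite model, under an $X$-compliant operator that satisfies (Faith). If $Z$ does not halt, Lemma 14 and soundness show that every model of $\theta_Z$ with an $X$-compliant operator has arbitrarily long strict chains, and so is infinite. Thus $\neg\theta_Z\in\mathrm{Log}^{\mathrm{fin}}_X$ iff $Z$ does not halt, and the same is true when (Faith) is required. ∎

**Proof of Fact 10.** Take $\neg\theta_Z$ for an accepting machine $Z$. Lemma 15 refutes it as required.

Suppose $x\vDash\theta_Z$ under an operator satisfying the original (DP1), and (DP3) or (DP4). By (G2) and (R), there are a world $u<_1x$ with $u\vDash\neg p_1$, and a good world $y<u$ with left letter $c_1$. Then $y\le_1u$, so $y<_1x$, and $y<x$ by (DP1). By the lowering argument in Lemma 14, $y$ has the same letters as $x$. Its left letter is therefore $\triangleright$, a contradiction. ∎
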